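# Predicting Joint Perturbations of Noisy Continuous-Time Circuits Without Identifying Their Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural circuit can be stimulated in far more ways than can be tested. Interventional state space models (iSSM) predict untested perturbations by first identifying the latent dynamics, and their guarantees require an injective emission. We show that in continuous time the identification step can be skipped. Consider a circuit with nondegenerate Brownian noise, a drift of at most linear growth, a sub-Gaussian initial state, and stimulation channels that modify separate mechanisms. Its size, nonlinearity, memory and readout are unknown. We prove that protocols which switch between channels, never activating two at once, determine the response to every joint stimulation. For time-homogeneous Markov circuits, trains of pulses separated by long rests suffice.

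We then find the cost in trials when the effect of stimulation on the drift is bounded by $\sigma$ noise units and switching is fast enough. The minimax error for a $k$-channel pattern after $n$ trials is given by an optimal stopping problem for planar Brownian motion, up to factors polynomial in $\log n$ and $1+k/\sigma$. As $\sigma\to\infty$, it has a sharp threshold at $n=\exp(\Gamma_k\sigma^2)$, where $\Gamma_k=\log k+O(1)$. For fixed $\sigma$ and accuracy, polynomially many single-channel trials predict all $2^M$ patterns of $M$ channels, and the optimal exponent is asymptotic to $\sigma^2$ for large $\sigma$.

## 1. Introduction

Perturbations of a neural circuit do not add up. Preparatory activity in mouse premotor cortex recovers after one hemisphere is silenced, but not after both are (Li et al., 2016). An array with $M$ on/off channels offers $2^M$ stimulation patterns, and any of them may reveal such an interaction. Most of these responses must be predicted rather than measured.

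Nejatbakhsh & Wang (2025) introduced iSSM for this purpose. In their model, stimulation disconnects the targeted latents from their parents and leaves the other mechanisms intact. They identify the model and deduce that it generalizes to unseen interventions. This argument needs the noiseless recording to determine the latent state. That is doubtful when a small part of a circuit is recorded, and it fails when the recording is one behavioral choice.

We ask which predictions follow from the causal assumption alone, when the circuit cannot be identified. We give three answers for noisy continuous-time circuits.

1. **What can be predicted.** Under mild regularity conditions, we characterize the patterns whose responses are determined by switching among a given set of patterns (Theorem 3.3). If the channels have disjoint targets, single-channel stimulation determines all of them.
2. **What one prediction costs.** For such channels with bounded effects, we give nearly matching nonasymptotic bounds on the minimax error, and a sharp threshold (Theorem 4.2 and Corollary 4.3). The size of the circuit plays no role.
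3. **What all predictions cost.** For a fixed bound on the effect of every pattern, one experiment of polynomial size predicts all $2^M$ responses. We find the optimal exponent to leading order (Theorem 4.4).

The mechanism has two parts. Alternating rapidly among $k$ channels acts like stimulating all of them at a dose of at most $1/k$. The circuit's own noise makes the response an analytic function of that dose, even if the dynamics and readout are discontinuous. Small doses therefore determine the full dose.

## 2. Related Work

**Model identification in dynamic data** Nejatbakhsh & Wang (2025) treat linear dynamics with injective piecewise linear emissions. The strongest extension we know is by Tolle et al. (2026), who allow nonlinear dynamics. They need a smooth injective emission, a boundedly complete observation kernel, a nondegenerate transition map, and targets that separate all pairs of latents. Lippe et al. (2022) also assume an invertible observation map. Zweig et al. (2025) recover parametric diffusions from their stationary laws under shift interventions. We make no assumption on the emission and recover no latents. Our model is in continuous time, so our theorems do not formally contain the discrete-time ones.

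**Joint interventions in static data** Under hidden confounding, single-variable interventions do not generally identify joint ones. Positive results assume additive Gaussian noise (Saengkyongam & Silva, 2020) or an additive outcome (Kekić et al., 2025). Bravo-Hermsdorff et al. (2023) give an algebraic criterion when the density of the observed variables factorizes. Our criterion has a similar form but allows any number of hidden variables. Cortez et al. (2022) extrapolate in the treated fraction of a population, assuming a polynomial response.

**Control theory and extrapolation** Averaging by fast switching is the classical idea of relaxed controls (Warga, 1972). Analytic dependence on inputs is used in the identification of deterministic bilinear systems (Sontag et al., 2009). Extrapolation rates for functions assumed to be analytic appear in Demanet & Townsend (2019) and, for treatment effects, in the preprint *Extrapolation beyond overlap* (arXiv:2612.45279). Here analyticity is a consequence of the noise.

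Our estimator uses the duality between linear estimation and two-point lower bounds (Donoho, 1994). Relating extremal entire functions to superharmonic majorants is also classical (Koosis, 1988). The constant $\Gamma_k$ is a Brownian version of the *grade* of Dumitriu et al. (2003), which Janson & Peres (2012) computed for discs.

## 3. Methods

### 3.1. Modular circuits

**Notation** A *pattern* is a vector $u\in\{0,1\}^M$ listing the active channels, and $u=0$ is rest. A *protocol* is a piecewise constant function $t\mapsto u_t$ on $[0,T]$. It is *single-channel* if at most one channel is active at each time. A *circuit* has a state $x_t\in\mathbb R^D$ and produces a recording $y$:

$$dx_t=b_{u_t}(t,x)\,dt+Q^{1/2}dw_t,\qquad y\sim P(\,\cdot\mid x_{[0,T]}).\tag{1}$$

Here $w$ is a standard Brownian motion, and the drift may depend on the whole past of $x$. The emission $P$ is any Markov kernel. It may produce spike counts, one calcium trace or a single bit. Neither $P$ nor the law of $x_0$ depends on the protocol. All ingredients, including $D$, are unknown.

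**Assumption 3.1** (Regularity)**.** The matrix $Q$ is positive definite, and $\mathbb E e^{c|x_0|^2}<\infty$ for some $c>0$. Each $b_u$ is progressively measurable and satisfies $|b_u(t,x)|\le C(1+\sup_{s\le t}|x_s|)$ for some $C$.

**Assumption 3.2** (Modularity of order $r$)**.** For every $(t,x)$, the map $u\mapsto b_u(t,x)$ is a polynomial of degree at most $r$.

We call (1) an *order-$r$ circuit* when both assumptions hold.

**Why modularity is the causal assumption** Every function of $r$ binary variables is a polynomial of degree at most $r$. Assumption 3.2 thus holds whenever the mechanism of each coordinate is altered by at most $r$ channels. The targets need not be known, and the interventions may be hard or soft. The main example is

$$b_u(t,x)=-x_t+1\{Bu=0\}\otimes g(x_t)+Bu,\tag{2}$$

where $\otimes$ is the elementwise product and each row of $B$ has at most $r$ nonzero entries. For $g(x)=Ax$, a unit Euler step of (2) is the iSSM transition. Disjoint targets give $r=1$, as do additive inputs with arbitrary overlap. The *responses* can interact to all orders even when $r=1$.

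### 3.2. Inference by random switching

Let $r=1$, so that $b_u=b_0+\sum_m u_m\Delta_m$. Fix a statistic $Y=Y(y)\in[-1,1]$. For $\theta\in\mathbb R^M$, let $F(\theta)$ be its mean under the drift $b_0+\sum_m\theta_m\Delta_m$. The response to holding pattern $v$ throughout a trial is $F(v)$.

Divide a trial into $J$ equal bins. Independently in each bin, activate channel $m$ alone with probability $\theta_m$, and rest with probability $1-\sum_m\theta_m$. Write $F_J(\theta)$ for the resulting mean of $Y$. As $J$ grows, $F_J(\theta)$ tends to $F(\theta)$, but only $\theta$ in the simplex can be tested. Our estimators are signed weighted sums of responses collected at such $\theta$. They fit no dynamical model.

### 3.3. Theoretical results: On the identifiability of unseen responses

For a nonempty set $U$ of patterns, let $\mathrm{hull}_r(U)$ be the set of patterns $v$ such that every polynomial of degree at most $r$ vanishing on $U$ also vanishes at $v$. For $r=1$, these are the patterns in the affine hull of $U$. Two circuits *agree* on a protocol if they give $y$ the same law.

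**Theorem 3.3** (Which unseen responses are determined)**.**

*(a) Two order-$r$ circuits, possibly of different dimensions, that agree on all $U$-valued protocols agree on all $\mathrm{hull}_r(U)$-valued protocols.*

*(b) If $v\notin\mathrm{hull}_r(U)$, there are two order-$r$ circuits that agree on all $U$-valued protocols and disagree on the constant protocol $v$.*

A multilinear polynomial of degree at most $r$ that vanishes on all patterns with at most $r$ active channels is zero, by induction on the degree of its monomials. This gives the following consequence.

**Corollary 3.4.** *Among order-$r$ circuits, protocols with at most $r$ simultaneously active channels determine the law of the recording under every protocol. For $r=1$, single-channel protocols suffice.*

Theorem 3.3 uses arbitrarily fast switching. For time-homogeneous Markov circuits this is unnecessary. Fix any $0<\ell_1<\ell_2$. A protocol is *slow* if it alternates between epochs of rest and epochs of a pattern in $U$, each with duration in $(\ell_1,\ell_2)$. Any finite number of epochs is allowed.

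**Theorem 3.5** (Separated pulses suffice)**.** *Consider two order-$r$ circuits with drifts of the form $b_u(x_t)$, recorded through conditionally independent samples $y_t\sim P(\cdot\mid x_t)$. Suppose they agree on all slow protocols sampled at the ends of the epochs. Then they agree on every $\mathrm{hull}_r(U)$-valued protocol, sampled at any finite set of positive times.*

Both theorems are proved in Appendix A.

*Remark* 3.6 (Noise and continuous time are both needed). Without noise, take $dx=(u_1+u_2)dt$ and $x_0=0$. The readouts $\pm1\{x_T>T\}$ agree on single-channel protocols and differ under joint stimulation. In discrete time, take $x_{t+1}=u_t+\epsilon_t\in\mathbb R^2$ with standard Gaussian noise. The readouts $y_t=\pm\operatorname{sign}(x_{t,1}x_{t,2})$, $t\ge1$, are independent fair coins under every single-channel protocol, and again differ under joint stimulation.

## 4. Results

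We now count trials. This requires a scale for the effect of stimulation.

**Assumption 4.1** (Bounded effect)**.** For a known $\sigma\ge1$ and all $u,t,x$,
$$|Q^{-1/2}(b_u-b_0)(t,x)|\le\sigma/\sqrt T.$$

Let $\mathcal C_M(\sigma)$ be the class of order-1 circuits with $M$ channels that satisfy this assumption. For suitable $\sigma$, it contains (2) with disjoint targets and bounded $g$, as in saturating rate networks. The Kullback–Leibler divergence between stimulated and resting trajectories is at most $\sigma^2/2$. We assume that the function $Y$ takes both values $\pm1$.

### 4.1. Predicting one joint perturbation

Take $M=k\ge2$, and let $\mathbf 1$ be the pattern that activates all channels. A *procedure* runs $n$ independent trials with single-channel protocols that are constant on $J$ equal bins. It may randomize and adapt to earlier trials. The minimax error is

$$\mathcal R(n,J)=\inf_{\text{procedures}}\ \sup_{\mathcal C_k(\sigma)}\mathbb E\,|\widehat F-F(\mathbf 1)|.$$

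Guessing zero has error at most 1.

Let $\beta$ be a standard planar Brownian motion started at $1\in\mathbb C$. With $\tau$ ranging over integrable stopping times, define

$$\Phi=\sup_\tau\Big\{\mathbb P\big(\beta_\tau\in[0,\tfrac1k]\big)\log n-\sigma^2\,\mathbb E\tau\Big\},\qquad
\Gamma_k=\inf_\tau\frac{\mathbb E\tau}{\mathbb P(\beta_\tau\in[0,\frac1k])}.$$

The infimum is over rules with a positive denominator. One can read $\Gamma_k$ as the least expected time to travel from the desired dose to the testable doses, when restarts are free.

**Theorem 4.2** (Minimax error)**.** *There are absolute constants $c,C>0$ such that, for $\sigma\ge1$, $k\ge2$, $n\ge3$ and $J\ge Ck^2(\sigma^2+\log n)^3$,*

$$\frac{c\,e^{-\Phi/2}}{(1+k/\sigma)^2(\log n)^7}\ \le\ \mathcal R(n,J)\ \le\ 2e^{-\Phi/2}+\frac{Ck\sigma^2}{\sqrt J}.$$

*The lower bound holds for every $J$. The upper bound is attained by a nonadaptive linear estimator.*

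**Corollary 4.3** (Rate and sharp threshold)**.** *Fix $k\ge2$.*

*(a) For fixed $\sigma$ and $J\ge n$, we have $\mathcal R(n,J)=n^{-1/2+o(1)}$.*

*(b) Let $\gamma>0$, $n=\lceil e^{\gamma\sigma^2}\rceil$ and $J\ge\sigma^7$. As $\sigma\to\infty$, the error $\mathcal R(n,J)$ tends to $0$ if $\gamma>\Gamma_k$, and to $1$ if $\gamma<\Gamma_k$.*

*(c) $\log k-\tfrac12\le\Gamma_k\le\log k+2$.*

The proofs are in Appendix B. A pattern that is never applied can eventually be predicted at almost the parametric rate. Below the threshold, no method asymptotically improves on guessing in the worst case. The lower bounds use only a one-dimensional drift-diffusion model with an unknown readout. Up to the stated factors, that model is already as hard as the entire class.

### 4.2. Predicting all joint perturbations

**Theorem 4.4** (All patterns from one experiment)**.** *Fix $\varepsilon\in(0,\frac12)$. For each $\sigma\ge1$ there are exponents $a_-,a_+$, both equal to $\sigma^2+O(\sigma\sqrt{\log\sigma})$ as $\sigma\to\infty$, and constants $c,C,M_0>0$ depending only on $(\sigma,\varepsilon)$, such that the following hold for $M\ge M_0$.*

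*(a) One nonadaptive experiment, with at most $CM^{a_+}$ single-channel trials of $M^{a_+}$ bins each, yields an explicit polynomial $\widehat F$ such that, for every circuit in $\mathcal C_M(\sigma)$,*
$$\mathbb P\Big(\max_{v\in\{0,1\}^M}|\widehat F(v)-F(v)|\le\varepsilon\Big)\ge1-2^{-M}.$$

*(b) Every procedure with at most $cM^{a_-}$ single-channel trials misses $F(\mathbf 1)$ by more than $1/2$, with probability at least $1/3$, on some circuit in $\mathcal C_M(\sigma)$.*

The proof is in Appendix C. To leading order in the exponent, predicting every pattern costs the same as predicting the hardest one.

## 5. Discussion

**Summary** For modular circuits with nondegenerate noise, predicting unseen combinations of interventions does not require identifying the dynamics. For order-1 circuits with bounded effects, the worst-case cost is set by the number of channels and the size of their effect relative to the noise. Any method that beats this cost for a class of circuits must be exploiting further structure in that class.

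**Limitations** First, the cost is exponential in $\sigma^2$, which grows with the strength and duration of stimulation. Strong or prolonged perturbations still call for structured models such as iSSM. Second, the finite-sample results cover only $r=1$ and bounded effects, and they require fast switching. Cutting an unbounded linear input is covered by Section 3 but not by Section 4, and we prove no rate for slow protocols. Third, stimulation must leave the noise covariance and the emission unchanged. Finally, we predict new combinations of available channels, not responses at sites that are never stimulated.

## References

- Bravo-Hermsdorff, G., et al. (2023). Intervention generalization: A view from factor graph models. *NeurIPS*.
- Cortez, M., Eichhorn, M., Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.
- Demanet, L., Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*
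- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Dumitriu, I., Tetali, P., Winkler, P. (2003). On playing golf with two balls. *SIAM J. Discrete Math.*
- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed.
- Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. AMS*.
- Janson, S., Peres, Y. (2012). Hitting times for random walks with restarts. *SIAM J. Discrete Math.*
- Karatzas, I., Shreve, S. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed.
- Kekić, A., Garrido Mejia, S. H., Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945.
- Koosis, P. (1988). *The Logarithmic Integral*.
- Li, N., Daie, K., Svoboda, K., Druckmann, S. (2016). Robust neuronal dynamics in premotor cortex during motor planning. *Nature*.
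- Lippe, P., et al. (2022). CITRIS: Causal identifiability from temporal intervened sequences. *ICML*.
- Nejatbakhsh, A., Wang, Y. (2025). Identifying neural dynamics using interventional state space models. *ICML*.
- Saengkyongam, S., Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*.
- Sontag, E., Wang, Y., Megretski, A. (2009). Input classes for identifiability of bilinear systems. *IEEE Trans. Automat. Control*.
- Tolle, H. M., Balsells-Rodas, C., Wang, Y., Mediano, P. A. M., Nejatbakhsh, A. (2026). Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.
- Warga, J. (1972). *Optimal Control of Differential and Functional Equations*.
- Zweig, A., Lin, Z., Azizi, E., Knowles, D. (2025). Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987.

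## A. Proofs of Theorems 3.3 and 3.5

After a linear change of coordinates, we take $Q=I$ in all appendices. Inside expectations we replace $Y$ by $\mathbb E[Y\mid x]$.

A drift $b$ satisfying Assumption 3.1 defines a unique path law $P^b$. For two such drifts, Girsanov's formula gives

$$\frac{dP^{b'}}{dP^b}=\exp\Big(\int_0^T(b'-b)\cdot dw-\frac12\int_0^T|b'-b|^2dt\Big),\tag{3}$$

where $w$ is the driving noise under $P^b$ (Karatzas & Shreve, 1991, Corollary 3.5.16 and Section 5.3). Grönwall's inequality gives $\sup_t|x_t|\le C(1+|x_0|+\sup_t|w_t|)$. Hence

$$\mathbb E\exp\big(c\sup_{t\le T}|x_t|^2\big)<\infty\quad\text{for some }c>0.\tag{4}$$

We also use the following fact. If $\int|b'-b|^2dt\to0$ in $P^b$-probability, the density (3) tends to 1 in probability. Since it has mean 1, the laws converge in total variation.

### A.1. Proof of Theorem 3.3

**Step 1: Random switching realizes averaged drifts.** Let $\pi_t$ be a piecewise constant probability vector on $U$. Set $\bar b=\sum_u\pi_t(u)b_u$ and $D^u=b_u-\bar b$. Take a partition of $[0,T]$ containing the jumps of $\pi$, and draw a pattern from $\pi_t$ independently in each bin.

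Let $Z_t^u$ be the exponential in (3) for $D^u$, with integrals running from the start of the current bin to $t$. Averaged over the draws, the path law has density

$$\prod_{\text{bins}}\ \sum_u\pi(u)Z^u_{\text{end of bin}}$$

with respect to $P^{\bar b}$. By Itô's formula and $\sum_u\pi_t(u)D^u=0$, this is the stochastic exponential of $\int\widehat D\cdot dw$, where

$$\widehat D_t=\frac{\sum_u\pi_t(u)(Z^u_t-1)D_t^u}{\sum_u\pi_t(u)Z_t^u}.$$

The integrals in (3) are uniformly continuous in their upper limit. So $\sup_{t,u}|Z_t^u-1|\to0$ almost surely as the mesh tends to zero, and $\int|\widehat D|^2dt\to0$. Thus $P^{\bar b}$ is a total variation limit of mixtures of laws under $U$-valued protocols. The mixing weights do not depend on the circuit.

**Step 2: The response is analytic in the dose.** Let $b$ and $\Delta$ have linear growth, and let $f(\theta)$ be the mean of $Y$ under $b+\theta\Delta$. Fix $\theta\in\mathbb R$ and work under $P^{b+\theta\Delta}$. Put $N=\int\Delta\cdot dw$ and $V=\int|\Delta|^2dt$. For real $\zeta$, (3) gives

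$$f(\theta+\zeta)=\mathbb E\big[Ye^{\zeta N-\zeta^2V/2}\big].$$

For complex $|\zeta|\le\rho$, the integrand is dominated by $e^{\rho|N|+\rho^2V/2}$. Since $\mathbb Ee^{\pm2\rho N-2\rho^2V}\le1$, Cauchy–Schwarz gives

$$\mathbb Ee^{\pm\rho N+\rho^2V/2}\le(\mathbb Ee^{3\rho^2V})^{1/2}.$$

By (4), this is finite for small $\rho$. So $f$ is real analytic on $\mathbb R$.

**Step 3: Continuation to the unseen protocol.** Let $v\in\mathrm{hull}_r(U)$. On polynomials of degree at most $r$, evaluation at $v$ vanishes on the common kernel of the evaluations at points of $U$. It is therefore a linear combination of them, with coefficients $\alpha_u(v)$. Consequently $\sum_u\alpha_u(v)=1$, and $b_v=\sum_u\alpha_u(v)b_u$ in every order-$r$ circuit.

Given a $\mathrm{hull}_r(U)$-valued protocol $v_t$, set

$$\pi_t^\theta(u)=(1-\theta)/|U|+\theta\,\alpha_u(v_t).$$

For small $\theta\ge0$, these are probability vectors. By Step 1, the two circuits then give each event $\{y\in A\}$ the same probability under their drifts $\sum_u\pi_t^\theta(u)b_u$. By Step 2, the equality extends to $\theta=1$. This proves (a).

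For (b), choose a polynomial $p$ of degree at most $r$ that vanishes on $U$ but not at $v$. Take $D=1$, $x_0=0$ and $y=x_T$, and compare the drifts $b_u=p(u)$ and $b_u=0$. ∎

### A.2. Proof of Theorem 3.5

**Step 1: Complex time.** Let $P_t$ be the semigroup of a measurable drift $b(x)$ of linear growth. Let $H_z$ be the heat semigroup, with kernel $p_z$. In the sector $|\arg z|<\pi/4$,

$$|p_z|+|z|^{1/2}|\nabla p_z|\le Cp_{2|z|}.\tag{5}$$

For measurable $f$ of polynomial growth, Itô's formula applied to $H_{t-s}f(x_s)$ gives

$$P_tf=H_tf+\int_0^tP_s(b\cdot\nabla H_{t-s}f)\,ds.$$

Here $H_{t-s}f(x_s)\to f(x_t)$ as $s\uparrow t$ by martingale convergence under Wiener measure, and hence also under the equivalent law $P^b$. For bounded $f$, iteration leads to the series

$$\sum_{j\ge0}z^j\int_{s_0+\dots+s_j=1}H_{zs_0}(b\cdot\nabla H_{zs_1})\cdots(b\cdot\nabla H_{zs_j})f\,ds,$$

where the $s_i$ are nonnegative. Let $W=\sup_{t\le2}|w_t|$. By (5) and the Dirichlet integral of $\prod_{i\ge1}s_i^{-1/2}$, for $|z|\le1$ the $j$th term at $x$ is bounded by

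$$\|f\|_\infty\,C^{j+1}|z|^{j/2}\,\frac{\mathbb E(1+|x|+W)^j}{\Gamma(j/2+1)}.$$

For real $z$, the remainder of the iteration obeys a bound of the same form, by Grönwall's inequality. We have $\sum_j s^j/\Gamma(j/2+1)\le2e^{s^2}$ for $s\ge0$. So $P_tf(x)$ extends holomorphically to small $z$ in the sector, with

$$|P_zf(x)|\le C\|f\|_\infty e^{C|z||x|^2}.\tag{6}$$

**Step 2: Analyticity in the durations.** Let $\mu$ be the initial law. For epochs with patterns $u_1,\dots,u_m$ and durations $t_1,\dots,t_m$, the probability that the samples lie in $A_1,\dots,A_m$ is

$$\int P^{u_1}_{t_1}\big(e_1P^{u_2}_{t_2}(e_2\cdots P^{u_m}_{t_m}e_m)\big)\,d\mu,\qquad e_i(x)=P(A_i\mid x).$$

Near a given $t_i>0$, write the $i$th semigroup as $P_{t_i-\eta}P_z$, with $z$ near $\eta$. The expression then integrates $P_zf$, for a bounded $f$, against a measure dominated by the law of the state at an earlier time. For small $\eta$, (4) and (6) show that it is holomorphic in $z$.

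The probability is thus analytic in each duration on $(0,\infty)$. Agreement on $(\ell_1,\ell_2)^m$ extends to $(0,\infty)^m$, one variable at a time.

**Step 3: Removing the rests.** Subdivide a given $U$-valued protocol so that every sampling time ends an epoch. Replace the first $\eta$ time units of each epoch by rest. The circuits agree on the modified protocol by Step 2, and its path law converges in total variation as $\eta\to0$. So they agree on all $U$-valued protocols. Theorem 3.3 applies, with $y$ the vector of samples. ∎

## B. Proofs of Theorem 4.2 and Corollary 4.3

Throughout, $L=\frac12\log n$, $\ell=\sigma/k$ and $S=[0,\ell]\subset\mathbb C$. Constants are absolute, except in Step 6.

**Step 1: Finitely many bins.** Work under the resting law $P_0$. For $\theta\in[0,1]^M$, let $N_j^\theta$ be the integral of $\sum_m\theta_m\Delta_m\cdot dw$ over bin $j$, and let $Z_j^\theta$ be its stochastic exponential. With $e_m$ the unit vectors, (3) gives

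$$F_J(\theta)=\mathbb E_0\Big[Y\prod_{j=1}^J(1+X_j(\theta))\Big],\qquad X_j(\theta)=\sum_m\theta_m(Z_j^{e_m}-1).$$

This formula extends $F_J$ to a polynomial on $\mathbb C^M$ with real coefficients.

**Lemma B.1.** *Consider a circuit in $\mathcal C_M(\sigma)$.*

*(i) If $\theta\in[0,1]^M$ and $J\ge(1+|\theta|_1)^2\sigma^4$, then*
$$|F_J(\theta)-F(\theta)|\le C(1+|\theta|_1)\sigma^2/\sqrt J.$$

*(ii) If $M=k$ and $J\ge k^2\sigma^2$, then for all $z\in\mathbb C$,*
$$\log|F_J(z\mathbf 1/\sigma)|\le\tfrac12(\operatorname{Im}z)^2+C(k\sigma|z|^2+|z|^3)/\sqrt J.$$

*Proof.* Put $\kappa=\sigma/\sqrt J\le1$. Moments within a bin are taken conditionally on its past. By convexity, $N^\theta$ has quadratic variation at most $\kappa^2$ for all $\theta\in[0,1]^M$. So each fixed positive or negative moment of $Z^\theta$ is bounded. Applying the Burkholder–Davis–Gundy inequality to $Z-1=\int Z\,dN$, and then to $Z-1-N=\int(Z-1)\,dN$, gives

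$$\|Z_j^\theta-1-N_j^\theta\|_4\le C\kappa^2.$$

Since $N_j^\theta=\sum_m\theta_mN_j^{e_m}$, we obtain

$$\|X_j(\theta)-N^\theta_j\|_4+\|1+X_j(\theta)-Z_j^\theta\|_4\le C(1+|\theta|_1)\kappa^2.\tag{7}$$

For (i), let $\rho_j=(1+X_j(\theta))/Z_j^\theta$. Under the law $P_\theta$ with density $\prod_jZ_j^\theta$, it has conditional mean 1 and conditional variance

$$\mathbb E_0\big[(1+X_j(\theta)-Z_j^\theta)^2/Z_j^\theta\big]\le C(1+|\theta|_1)^2\kappa^4.$$

Hence $\mathbb E_\theta(\prod_j\rho_j-1)^2\le\exp(C(1+|\theta|_1)^2\sigma^4/J)-1$. Now apply Cauchy–Schwarz to $F_J(\theta)-F(\theta)=\mathbb E_\theta[Y(\prod_j\rho_j-1)]$.

For (ii), let $X=X_j(\mathbf 1)$. By (7) and $k\kappa\le1$,

$$\mathbb EX=0,\qquad\mathbb EX^2\le\kappa^2+Ck\kappa^3,\qquad\mathbb E|X|^3\le C\kappa^3.$$

Every complex $\zeta$ satisfies $|1+\zeta|\le1+\operatorname{Re}\zeta+\frac12(\operatorname{Im}\zeta)^2+8|\zeta|^3$, as one checks separately for $|\zeta|\le\frac12$ and $|\zeta|\ge\frac12$. Apply this to $\zeta=zX/\sigma$, take conditional expectations, and multiply over the bins. ∎

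**Step 2: The stopping problem.** For Brownian motion started at $z\in\mathbb C$, define

$$h(z)=\sup_\tau\mathbb E_z\big[L\,1\{\beta_\tau\in S\}-\tau/2\big].$$

Then $0\le h\le L$, and $h=L$ on $S$. Brownian scaling gives $h(\sigma)=\Phi/2$.

**Lemma B.2.**

*(i) If $|z-z'|\le\delta\le\rho\le\ell/2$, then $|h(z)-h(z')|\le CL\sqrt{\delta/\rho}+\rho^2/4$. In particular, $h$ is uniformly continuous.*

*(ii) The function $\frac12(\operatorname{Im}z)^2-h(z)$ is subharmonic.*

*(iii) In computing $h(\sigma)$, one may stop no later than the exit from the disc $|z|<R$, where $R=3\sigma+2\sqrt L$.*

*Proof.* (i) Drive motions from $z$ and $z'$ by the same increments, and follow a stopping rule for the first. If it stops at $a\in S$, let the second continue until it hits $S$ or leaves the disc of radius $\rho$ about $a$. The extra mean time is at most $\rho^2/2$. The segment $S$ contains a radius of this disc. By Beurling's estimate, a motion started within $\delta$ of the center exits without hitting that radius with probability at most $C\sqrt{\delta/\rho}$. Exchanging $z$ and $z'$ completes the bound.

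(ii) From $z$, run to the circle of radius $s$ about $z$, which takes mean time $s^2/2$. Then follow a nearly optimal rule. By the construction in (i), finitely many rules suffice for the whole circle. Thus $h(z)$ is at least the circular mean of $h$ minus $s^2/4$. The circular mean of $\frac12(\operatorname{Im}z)^2$ exceeds its central value by exactly $s^2/4$. This gives the submean inequality.

(iii) As in Janson & Peres (2012), we use a radial test function. Set

$$q_R(z)=\frac{R^2}2\log\frac R{|z|}-\frac{R^2-|z|^2}4\quad(|z|\le R),$$

and $q_R=0$ elsewhere. Away from the origin, $q_R$ is nonnegative, $C^1$ and piecewise $C^2$, with Laplacian at most 1. Hence $\min(q_R,L)(\beta_t)-t/2$ is a supermartingale. On $S$ we have $q_R\ge R^2/4\ge L$. By optional stopping, continuing from $|z|=R$ has conditional expected gain at most zero. ∎

**Step 3: The upper bound.** For a real polynomial $f$, put

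$$\|f\|_*=\sup_{|z|\le R}|f(z)|e^{-(\operatorname{Im}z)^2/2},\qquad\|f\|_S=\sup_S|f|.$$

We claim that

$$|f(\sigma)|\le e^{-\Phi/2}\max(\|f\|_*,\sqrt n\,\|f\|_S).\tag{8}$$

Normalize the maximum to 1. For $\tau$ as in Lemma B.2(iii), subharmonicity of $\log|f|$ gives

$$\log|f(\sigma)|\le\mathbb E_\sigma\big[\tfrac12(\operatorname{Im}\beta_\tau)^2-L\,1\{\beta_\tau\in S\}\big]=\tfrac12\mathbb E\tau-L\,\mathbb P(\beta_\tau\in S).$$

Optimizing over $\tau$ proves (8).

Apply the Hahn–Banach theorem to the pairs $(f,f|_S)$, with the maximum norm in (8). We obtain a linear functional $\Lambda$ and a signed measure $\nu$ on $S$, depending only on $(\sigma,k,n)$, such that

$$f(\sigma)=\Lambda f+\int f\,d\nu,\qquad\|\Lambda\|+\|\nu\|/\sqrt n\le e^{-\Phi/2}.$$

Here $\|\Lambda\|$ is dual to $\|\cdot\|_*$, and $\|\nu\|$ is the total mass of $|\nu|$.

On each trial, draw $t$ from $|\nu|/\|\nu\|$ and run random switching with $\theta=t\mathbf 1/\sigma$. This is feasible because $t/\sigma\le1/k$. Record $\|\nu\|\,\frac{d\nu}{d|\nu|}(t)\,Y$, and let $\widehat F$ be the average over trials. If $\nu=0$, set $\widehat F=0$.

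Take $f(z)=F_J(z\mathbf 1/\sigma)$. Lemma B.1(ii) and the condition on $J$ give $\|f\|_*\le2$. The estimator has mean $\int f\,d\nu$ and standard deviation at most $\|\nu\|/\sqrt n$. By Lemma B.1(i),

$$\mathbb E|\widehat F-F(\mathbf 1)|\le2\|\Lambda\|+\frac{\|\nu\|}{\sqrt n}+\frac{Ck\sigma^2}{\sqrt J}.$$

This proves the upper bound.

**Step 4: Hard circuits.** Take $D=1$, $x_0=0$ and $b_u=\sigma|u|_1/(k\sqrt T)$. For a measurable $a$ with $|a|\le1$, let the recording be a single response $Y=\pm1$ with conditional mean $a(x_T/\sqrt T)$. This circuit belongs to $\mathcal C_k(\sigma)$. Write

$$f_a(t)=\mathbb E\,a(t+\xi),\qquad\xi\sim\mathcal N(0,1).$$

A single-channel protocol has mean response $f_a(t)$ for some $t\in S$, while $F(\mathbf 1)=f_a(\sigma)$.

Compare the readouts $a$ and $-a$, and suppose $\|f_a\|_S\le\frac12$. Each trial contributes Kullback–Leibler divergence at most $4\|f_a\|_S^2$. By the chain rule and Pinsker's inequality, the two laws of any adaptive experiment are within $\sqrt{2n}\,\|f_a\|_S$ in total variation. Le Cam's two-point bound gives

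$$\mathcal R(n,J)\ge|f_a(\sigma)|\big(1-\sqrt{2n}\,\|f_a\|_S\big).\tag{9}$$

We construct $a$ from an entire function.

**Lemma B.3.** *Let $0<\eta\le\frac18$. Suppose $G$ is entire and*
$$|G(z)|\le A(1+|z-\sigma|)^4e^{(1-4\eta)(\operatorname{Im}z)^2/2}.$$
*Then there is a real $a$ with $\|a\|_\infty\le CA\eta^{-3}$ and $f_a(t)=e^{-\eta(t-\sigma)^2}\operatorname{Re}G(t)$ for all real $t$.*

*Proof.* Let $f(z)=e^{-\eta(z-\sigma)^2}G(z)$. Since $(1+|z-\sigma|)^4\le C\eta^{-2}e^{\eta|z-\sigma|^2/2}$,

$$|f(t+is)|\le CA\eta^{-2}e^{(1-\eta)s^2/2-\eta(t-\sigma)^2/2}.$$

Shift the contour in $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ to $s=-\omega$. This gives $|\hat f(\omega)|\le CA\eta^{-5/2}e^{-(1+\eta)\omega^2/2}$. Let $a$ be the real part of the inverse Fourier transform of $e^{\omega^2/2}\hat f(\omega)$. ∎

We also use Hörmander (1990, Theorem 4.4.2), in the following form. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-2\varphi}<\infty$, then $\bar\partial\Psi=g$ has a solution with

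$$\int|\Psi|^2e^{-2\varphi}(1+|z-\sigma|^2)^{-2}\le\int|g|^2e^{-2\varphi}.\tag{10}$$

**Step 5: The lower bound.** Set

$$\eta=\frac1{8(1+L)},\qquad\delta=\frac{\min(1,\ell/2)}{(1+L)^2},\qquad\varphi=(1-4\eta)\big(\tfrac12(\operatorname{Im}z)^2-h\big).$$

By Lemma B.2, $\varphi$ is subharmonic. It varies by at most $C$ on the disc of radius $\delta/(1+|\operatorname{Im}z|)$ about any point $z$.

Choose a smooth cutoff $\chi$ that equals 1 on $|z-\sigma|\le\delta/2$, is supported in $|z-\sigma|\le\delta$, and has $|\bar\partial\chi|\le C/\delta$. Apply (10) to $g=\bar\partial\chi/(z-\sigma)$. Its right side is at most $C\delta^{-2}e^{-2\varphi(\sigma)}$. The function

$$G=e^{\varphi(\sigma)}\big(\chi-(z-\sigma)\Psi\big)$$

is entire, and $G(\sigma)=e^{\varphi(\sigma)}\ge e^{-\Phi/2}$. It satisfies $\int|G|^2e^{-2\varphi}(1+|z-\sigma|)^{-6}\le C\delta^{-2}$. The submean inequality on the discs above gives

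$$|G(z)|\le C\delta^{-2}(1+|z-\sigma|)^4e^{\varphi(z)}.$$

Since $h\ge0$, Lemma B.3 yields $a$ with $\|a\|_\infty\le C\delta^{-2}\eta^{-3}$ and $f_a(\sigma)\ge e^{-\Phi/2}$. On $S$ we have $e^\varphi\le Cn^{-1/2}$, so $\|f_a\|_S\le C\delta^{-2}\eta^{-2}n^{-1/2}$.

Multiply $a$ by $c\delta^2\eta^3$, with $c$ small enough that $|a|\le1$ and $\|f_a\|_S\le1/(4\sqrt n)$. Then (9) gives $\mathcal R(n,J)\ge c'\delta^2\eta^3e^{-\Phi/2}$. This completes the proof of Theorem 4.2. ∎

**Step 6: The rate and the threshold.** Planar Brownian motion hits a segment almost surely. Truncating the hitting time shows that $\Phi/\log n\to1$ for fixed $\sigma$ and $k$. This proves Corollary 4.3(a).

If $\gamma>\Gamma_k$, one fixed stopping rule gives $\Phi\ge c\sigma^2$. Theorem 4.2 then shows that $\mathcal R\to0$.

Suppose instead that $\gamma<\gamma_1<\gamma_2<\Gamma_k$. Let $h_1$ be the value function of Step 2 for the segment $[0,1/k]$ and reward $\gamma_2/2$. Then $h_1(1)=0$. For small $\rho\le\frac14$, the function

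$$\tilde h(z)=\min_{|\zeta|\le\rho}h_1(z+\zeta)$$

is nonnegative and vanishes on $|z-1|\le\rho$. By continuity, it is at least $\gamma_1/2$ within distance $\rho$ of the segment. Each function $\frac12(\operatorname{Im}z)^2-h_1(z+\zeta)$ is subharmonic, because translating the quadratic changes it by a harmonic function. Their continuous maximum $\frac12(\operatorname{Im}z)^2-\tilde h(z)$ is therefore subharmonic too.

Fix $0<\eta\le\frac18$ with $(1-4\eta)\gamma_1>\gamma$, and put

$$\varphi(z)=(1-4\eta)\big(\tfrac12(\operatorname{Im}z)^2-\sigma^2\tilde h(z/\sigma)\big),\qquad G_0(z)=e^{-\eta(z-\sigma)^2}.$$

Note that

$$|G_0(z)|e^{-(1-4\eta)(\operatorname{Im}z)^2/2}\le e^{-\eta|z-\sigma|^2}.\tag{11}$$

Take a cutoff $\chi$ with bounded gradient that equals 1 on $|z-\sigma|\le\rho\sigma/2$ and is supported in $|z-\sigma|\le\rho\sigma$. Apply (10) to $g=G_0\bar\partial\chi$. On the support of $g$ we have $\tilde h(z/\sigma)=0$. By (11), the right side of (10) is $o(1)$ as $\sigma\to\infty$.

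The function $G=\chi G_0-\Psi$ is entire. By (10), (11) and $\tilde h\ge0$,

$$\int|G-G_0|^2e^{-(1-4\eta)(\operatorname{Im}z)^2}(1+|z-\sigma|)^{-4}=o(1).$$

The submean inequality on discs of radius $1/(1+|\operatorname{Im}z|)$ shows that $G-G_0$ satisfies Lemma B.3 with $A=o(1)$. A Gaussian integral shows that $G_0^2=f_{a_0}$ on the real line, where

$$a_0(t)=(1-4\eta)^{-1/2}e^{-2\eta(t-\sigma)^2/(1-4\eta)}.$$

Adding the two readouts gives $a$ with

$$f_a=G_0\operatorname{Re}G,\qquad\|a\|_\infty\le(1-4\eta)^{-1/2}+o(1),\qquad f_a(\sigma)=1+o(1).$$

For large $\sigma$, we have $G=-\Psi$ within distance 1 of $S$. The submean inequality on unit discs and (10) give

$$\|f_a\|_S\le C\sigma^2e^{-(1-4\eta)\gamma_1\sigma^2/2}=o(n^{-1/2}).$$

Normalize $a$ and apply (9). This gives $\liminf\mathcal R\ge\sqrt{1-4\eta}$. Letting $\eta\to0$ proves (b).

**Step 7: Bounds on $\Gamma_k$.** Use the supermartingale of Lemma B.2(iii) with radius 1 and reward $q_1(1/k)$. Since $q_1(1)=0$, optional stopping gives

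$$\Gamma_k\ge2q_1(1/k)\ge\log k-\tfrac12.$$

For the other direction, stop on hitting $[0,1/k]$ or the circle $|z|=\rho$, where $\rho>1$. Then $\mathbb E\tau\le(\rho^2-1)/2$. Consider the Green potential

$$p(z)=k\int_0^{1/k}\log\Big|\frac{\rho^2-zt}{\rho(z-t)}\Big|\,dt.$$

It is continuous on the closed disc, harmonic off the segment, and zero on the circle. Also $p(1)\ge\log\rho$, and $p\le\log(2e\rho k)$ on the segment. The hitting probability is therefore at least $\log\rho/\log(2e\rho k)$. Letting $\rho\downarrow1$ gives $\Gamma_k\le\log(2ek)<\log k+2$. ∎

## C. Proof of Theorem 4.4

Constants here may depend on $(\sigma,\varepsilon)$. Put $\lambda=\sigma^2/2$ and

$$p_j(\lambda)=e^{-\lambda}\lambda^j/j!,\qquad I(j)=\lambda-j+j\log(j/\lambda).$$

We use the standard Poisson bounds

$$p_j(\lambda)\le e^{-I(j)},\qquad I(j)\ge\frac{(j-\lambda)^2}{2\max(j,\lambda)}.\tag{12}$$

**Step 1: One polynomial approximates all responses.** The $\Delta_m$ are bounded, so (3) extends $F$ to an entire function $\sum_\alpha c_\alpha\theta^\alpha$ on $\mathbb C^M$. The modulus of the complex exponential equals the probability density for $\operatorname{Re}\theta$ multiplied by $\exp(\frac12\int|\sum_m\operatorname{Im}\theta_m\,\Delta_m|^2dt)$. Hence

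$$|F(\theta)|\le e^{\sigma^2|\operatorname{Im}\theta|_1^2/2},\qquad|F(zv)|\le e^{\sigma^2(\operatorname{Im}z)^2/2}\tag{13}$$

for all $\theta\in\mathbb C^M$, $z\in\mathbb C$ and patterns $v$.

It follows that $|e^{\sigma^2z^2/4}F(zv)|\le e^{\sigma^2|z|^2/4}$. By Cauchy's estimate, the $j$th Taylor coefficient of this product has modulus at most $(e\lambda/j)^{j/2}$.

Let $d\ge\lambda$ be the least integer with $\sum_{j>d}e^{-I(j)/2}\le\varepsilon/4$. By (12), $d=\lambda+O(\sigma\sqrt{\log\sigma})$. Truncate the product at degree $d$, set $z=1$ and divide by $e^{\sigma^2/4}$. For every pattern $v$, this gives

$$\Big|F(v)-\sum_{|\alpha|\le d}\omega_{|\alpha|}c_\alpha v^\alpha\Big|\le\frac\varepsilon4,\qquad\omega_j=e^{-\sigma^2/4}\sum_{2l\le d-j}\frac{(\sigma^2/4)^l}{l!}\in[0,1].\tag{14}$$

**Step 2: Estimating the coefficients.** Set $K=2d^2+3d$ and $s=M^{-1/(2d)}$. For each $\alpha$ with $|\alpha|\le d$, restrict $F$ to the at most $d$ coordinates in the support of $\alpha$. Interpolate it on the tensor grid with nodes $0,s,\dots,Ks$ in each of these coordinates. For large $M$, the grid lies in the simplex.

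The coefficient of $\theta^\alpha$ in the interpolant is a linear combination of at most $(K+1)^d$ values of $F$, with weights $O(s^{-d})=O(\sqrt M)$. Interpolation reproduces the Taylor polynomial of degree $K$. By (13), the Taylor remainder on the grid is $O(s^{K+1})$, uniformly over circuits. The interpolated coefficient therefore differs from $c_\alpha$ by $O(s^{K+1-d})=O(M^{-d-1})$.

For each $\alpha$ and each point of its grid, run $m$ fresh trials of random switching with $J=M^{2d+2}$. Substitute the sample means for the values of $F$, and call the result $\hat c_\alpha$. Define

$$\widehat F(v)=\sum_{|\alpha|\le d}\omega_{|\alpha|}\hat c_\alpha v^\alpha.$$

There are at most $(M+1)^d$ coefficients. By (14) and Lemma B.1(i), the bias is at most

$$\varepsilon/4+CM^d\big(M^{-d-1}+\sqrt{M/J}\big)\le\varepsilon/2$$

for large $M$. For fixed $v$, the estimator is a sum of $O(M^dm)$ independent terms, each of size $O(\sqrt M/m)$. Hoeffding's inequality bounds the probability of a deviation larger than $\varepsilon/2$ by $2\exp(-cm/M^{d+1})$.

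Choose $m=\lceil CM^{d+2}\rceil$ so that this is at most $4^{-M}$, and take a union bound over the $2^M$ patterns. This proves (a) with $a_+=2d+2$.

**Step 3: The matching lower bound.** Let $\phi_j$ be the orthonormal Hermite functions. They satisfy $|\phi_j|\le\pi^{-1/4}$ (Indritz, 1961). For $t\ge0$, their generating function reads

$$e^{-(x-t)^2/2}=\pi^{1/4}\sum_{j\ge0}\sqrt{p_j(t^2/2)}\,\phi_j(x).$$

Now let $d$ be the largest integer with $\sum_{j<d}\sqrt{p_j(\lambda)}\le1/10$. By (12) and Poisson concentration, $d=\lambda+O(\sigma\sqrt{\log\sigma})$. Define

$$a(x)=\frac{10}{11}\Big(e^{-(x-\sigma)^2/2}-\pi^{1/4}\sum_{j<d}\sqrt{p_j(\lambda)}\,\phi_j(x)\Big).$$

Then $|a|\le1$. By orthonormality,

$$f_a(t)=\frac{10}{11\sqrt2}\sum_{j\ge d}\sqrt{p_j(\lambda)\,p_j(t^2/2)}.$$

At the target, $f_a(\sigma)\ge\frac{10}{11\sqrt2}\cdot\frac{99}{100}>\frac12$. For $0\le t\le\sigma/M$, Cauchy–Schwarz gives

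$$|f_a(t)|^2\le\sum_{j\ge d}p_j(t^2/2)\le\frac{\lambda^d}{d!}\,M^{-2d}.$$

Use the readouts $\pm a$ in the circuit of Appendix B, Step 4, with $k=M$. If $n\le cM^{2d}$ for a small enough $c<1$, the two experiments are within $1/3$ in total variation. (When $d=0$, this allows no trials.) Their targets differ by more than 1. Any estimator therefore errs by more than $1/2$, with probability at least $1/3$, on one of them. This proves (b) with $a_-=2d$. ∎
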